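\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[unicode]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\In}{In}

\begin{document}

\begin{frontmatter}

\title{A topological obstruction to safe policy learning\\ in nonlinear optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Policy iteration (PI) and related learning methods are safe in the following sense: successive feedbacks can be deformed into each other while a given region stays in the region of attraction. We show that this property alone can put the optimal cost out of reach, even when the Hamilton--Jacobi--Bellman equation has a smooth global solution. For smooth input-affine systems with at least two states and locally Lipschitz static feedbacks, we define an integer index that safe learning conserves. We prove that a nonzero index relative to the optimal feedback forces a gap in the value function, whatever the algorithm. For planar single-input systems and smooth, locally exponentially stabilizing feedbacks, we prove that a sign on the controlled equilibria is the only obstruction. This determines exactly which sublevel sets of the optimal value function can be kept safe. In any dimension, one additional controller state removes the obstruction for globally stabilizing feedbacks of the same regularity. Finally, we give a quadratic planar system with quadratic cost and linear optimal feedback on which PI, from an open set of initial policies, is well defined and globally stabilizing at every step but remains suboptimal by a factor that is unbounded over the initial states.
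\end{abstract}

\end{frontmatter}

\section{Introduction}

Policy iteration (PI) is the standard iterative approach to the Hamilton--Jacobi--Bellman (HJB) equation of nonlinear optimal control \cite{Leake,Saridis,Beard}. Its use in learning control rests on two expectations: every intermediate policy stabilizes the plant, and the costs converge to the optimal one. For linear quadratic regulation with linear policies, both were proved by Kleinman \cite{Kleinman}.

Lee, Park, and Choi \cite{LPC} reexamined both expectations in the nonlinear case. They observed that policy improvement need not preserve admissibility on a fixed domain. Their invariantly admissible PI therefore replaces the domain at each step by a sublevel set of the current value function, at the price of a shrinking region. They also pointed out that the classical convergence proofs take the regularity of the limit for granted. Ehring, Azmi, and Haasdonk \cite{EAH} later established smoothness of the iterates on invariant domains. Convergence has been derived from hypotheses on the iterates themselves, such as differentiability of their limit or equicontinuity of their gradients \cite{LPC,JJ,KK}. It has also been asserted without such hypotheses (Theorem 5.3.1 in \cite{Beard}, Theorem 4.4 in \cite{Meng}).

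The shrinking region in \cite{LPC} motivates this paper. \emph{Is the loss of the region a defect of one algorithm, or can it be impossible to keep the region and still reach the optimum?} This is a question about the set of all stabilizing feedbacks. For linear systems, the stabilizing state-feedback gains form a connected set \cite{Bu}. Disconnectedness is known to arise from information constraints, such as decentralization \cite{Feng} or output feedback \cite{Tang}. When every vector field is available, the globally asymptotically stable fields with a hyperbolic equilibrium form a weakly contractible space \cite{Kvalheim}.

We show that underactuated nonlinear systems behave differently, even with full state information, no restriction to a parametric class, and a smooth, globally stabilizing optimal feedback. Call a learning process \emph{safe on $\Omega$} if successive policies can be joined through locally Lipschitz static feedbacks that are stabilizing on $\Omega$. This covers PI, its damped and sum-of-squares \cite{JJ} variants, and every other method whose steps are certified by a common Lyapunov function. The results are as follows.
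\begin{enumerate}
\item Safe learning conserves an integer index, and two policies with nonzero relative index cannot both have value functions close to a given continuous function (Theorem \ref{thm:rigid}). Hence an initial policy with nonzero index relative to the optimal one has a cost gap that no safe method can close (Theorem \ref{thm:gap}).
\item For planar single-input systems and smooth, locally exponentially stabilizing policies, a sign on the controlled equilibria is the only obstruction (Theorem \ref{thm:plane}). This classifies the globally stabilizing policies of this kind. It also gives the exact level below which the safe region has to shrink (Corollary \ref{cor:level}).
\item In any dimension, after one integrator is added to the controller, every smooth, globally stabilizing and locally exponentially stabilizing policy can be safely deformed into the optimal one, with almost monotone cost (Theorem \ref{thm:memory}).
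\item The obstruction occurs for a quadratic planar system with quadratic cost and linear optimal feedback. There PI misses the optimal cost on an open set of states, from an open set of initial policies (Theorem \ref{thm:example}). The unconditional convergence statements cited above therefore cannot hold in general. Polynomial examples exist whenever there are fewer inputs than states (Proposition \ref{prop:allnm}).
\end{enumerate}

The closest earlier idea is due to Prieur and Praly \cite{PP,Prieur}. They showed that joining a local and a global controller by a continuous static feedback can be obstructed by an unavoidable equilibrium, and they used hybrid and time-varying controllers instead. Our single-input sign is an obstruction of that type. What is new here is its effect on the cost and on learning, its multi-input form, and its sufficiency in the plane. The proofs borrow the homotopy between a vector field and its displacement map from \cite{KZ}, the use of degree theory in stabilization as in \cite{Coron}, and the comparison of rotated planar fields from \cite{Duff}.

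\section{Notations and mathematical terminology}

The Euclidean norm and its induced matrix norm are denoted by $|\cdot|$, and $|u|_R^2:=u^TRu$. Smooth means $\mathcal C^\infty$. A \emph{cutoff} is a smooth function with values in $[0,1]$. The segment between two vectors is $[X,Y]$. In the plane, $X^\perp$ is $X$ rotated counterclockwise by a right angle, so that $Y^TX^\perp=\det(X,Y)$. The open region enclosed by a Jordan curve $\gamma$ is $\In\gamma$.

\medskip\noindent\textbf{Degree.}
Let $M$ be a compact oriented $n$-manifold with boundary, and let $G:M\to\R^n$ be continuous with no zero on $\partial M$. Its Brouwer degree at $0$ is written $\deg G$. The degree is invariant under homotopies without zeros on $\partial M$, and additive when $M$ is cut along a set without zeros. It is $0$ if $G$ has no zero. It is $\pm1$ if $G$ is smooth and has exactly one zero, which is nondegenerate.

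\medskip\noindent\textbf{Planar flows.}
We use two facts about smooth planar fields \cite{Perko}. The $\omega$-limit set of a trajectory confined to a compact set contains an equilibrium or is a periodic orbit (Poincar\'e--Bendixson). If the field is defined throughout the region enclosed by a periodic orbit, it has a zero there.

\section{Preliminaries: admissible policies and safe learning}

For $n\ge2$, consider the system and the performance measure
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad J=\int_0^\infty r(x,u)\,dt,\qquad r(x,u)=Q(x)+|u|_R^2,
\end{equation}
with $x\in\R^n$ and $u\in\R^m$. The following assumption is in force throughout.

\begin{assumption}\label{as:data}
The maps $f$, $g$, and $Q$ are smooth on $\R^n$, and $f(0)=0$. The function $Q$, its Hessian at $0$, and the symmetric matrix $R$ are positive definite.
\end{assumption}

A \emph{policy} is a locally Lipschitz map $\mu:\R^n\to\R^m$ with $\mu(0)=0$. Its closed-loop field is $F_\mu:=f+g\mu$. Its region of attraction $R_A(\mu)$ is the set of states whose trajectories tend to $0$. For $x\in R_A(\mu)$, the cost of the trajectory from $x$ is $V^\mu(x)\in[0,\infty]$.

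\begin{definition}[\textbf{Stabilizing, admissible, and regular policies}]
A policy $\mu$ is \emph{stabilizing on $\Omega$} if $0$ is asymptotically stable and $\Omega\subseteq R_A(\mu)$. It is \emph{admissible on $\Omega$} if, in addition, $V^\mu<\infty$ on $\Omega$. It is \emph{regular} if it is smooth and $DF_\mu(0)$ is Hurwitz.
\end{definition}

By exponential stability, a regular policy is admissible on $R_A(\mu)$.

\begin{definition}[\textbf{Lyapunov region}]
Let $V$ be a positive definite $\mathcal C^1$ function on an open neighborhood $O$ of $0$, and let $c>0$. The set $\bar\Omega=\{x\in O:V(x)\le c\}$ is a \emph{Lyapunov region} of $\mu$ if it is compact and $\nabla V^TF_\mu<0$ on $\bar\Omega\setminus\{0\}$.
\end{definition}

A Lyapunov region is forward invariant, and $\mu$ is stabilizing on it. Conversely, if $0$ is asymptotically stable, every compact subset of $R_A(\mu)$ lies in the interior of a Lyapunov region of $\mu$ (Theorem 4.17 in \cite{Khalil}).

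Whenever $V^*$ or $\mu^*$ appears, we also make the following assumption. It excludes all difficulties caused by nonsmooth solutions.

\begin{assumption}\label{as:hjb}
The HJB equation
$Q+\nabla V^Tf-\frac14\nabla V^TgR^{-1}g^T\nabla V=0$
has a smooth, positive definite, radially unbounded solution $V^*$ on $\R^n$.
\end{assumption}

Put $\mu^*:=-\frac12R^{-1}g^T\nabla V^*$. Completing the square shows that every trajectory of \eqref{eq:sys} that tends to $0$ has cost
\begin{equation}\label{eq:regret}
J=V^*(x(0))+\int_0^\infty|u-\mu^*(x)|_R^2\,dt .
\end{equation}
In particular, $V^\mu\ge V^*$ on $R_A(\mu)$.

\begin{definition}[\textbf{Safe path}]
A \emph{path} is a family of policies $\pi_s$, $s\in[0,1]$, with $\pi_s(x)$ jointly continuous in $(s,x)$. It is \emph{safe on $\Omega$} if every $\pi_s$ is stabilizing on $\Omega$, and we then write $\pi_0\sim_\Omega\pi_1$. A sequence $\{\mu_i\}$ is \emph{safe on $\Omega$} if $\mu_i\sim_\Omega\mu_{i+1}$ for all $i$.
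\end{definition}

The relation $\sim_\Omega$ is an equivalence relation on the policies stabilizing on $\Omega$. It requires neither invariance of $\Omega$ nor a decrease of the cost. An algorithm need not construct the paths, as the next lemma shows.

\begin{lemma}\label{lem:common}
If $\bar\Omega$ is a Lyapunov region of both $\mu$ and $\nu$ with the same function $V$, then the segment $(1-s)\mu+s\nu$ is safe on $\bar\Omega$.
\end{lemma}

\begin{proof}
The expression $\nabla V^T(f+gu)$ is affine in $u$.
\end{proof}

PI is the recursion
\begin{equation}\label{eq:PI}
\mu_{i+1}=-\tfrac12R^{-1}g^T\nabla V^{\mu_i}.
\end{equation}

\begin{lemma}\label{lem:PI}
The policy $\mu^*$ is regular and globally stabilizing. If $\mu_0$ is regular and globally stabilizing, so are all the iterates \eqref{eq:PI}. They form a safe sequence on $\R^n$, and the functions $V^{\mu_i}$ are smooth and decrease to a limit $\hat V\ge V^*$.
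\end{lemma}

\begin{proof}
Suppose that $V$ is smooth, positive definite, and radially unbounded, that $\nu$ is a smooth policy, and that $\nabla V^TF_\nu\le-Q$. Then $\nu$ is globally stabilizing. With $P=D^2V(0)\ge0$ and $A=DF_\nu(0)$, the second-order terms give $PA+A^TP<0$. Testing this on the eigenvectors of $A$ shows that $A$ is Hurwitz. This argument applies to $(V^*,\mu^*)$.

Now let $\mu_i$ be regular and globally stabilizing. The value function of such a policy is smooth and solves $(\nabla V^{\mu_i})^TF_{\mu_i}=-r(x,\mu_i)$ (Theorem 2.4 in \cite{EAH}). It is radially unbounded by \eqref{eq:regret}, and \eqref{eq:PI} gives
\[
(\nabla V^{\mu_i})^TF_{\mu_{i+1}}=-r(x,\mu_{i+1})-|\mu_{i+1}-\mu_i|_R^2 .
\]
So the first paragraph applies to $(V^{\mu_i},\mu_{i+1})$. Integration gives $V^{\mu_{i+1}}\le V^{\mu_i}$, and Lemma \ref{lem:common} applies to every sublevel set of $V^{\mu_i}$.
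\end{proof}

\begin{remark}
Lemma \ref{lem:common} also covers damped PI and the sum-of-squares PI of \cite{JJ}. It covers the scheme of \cite{LPC} on any set contained in all of its regions. A continuous learning flow is safe on $\Omega$ as long as its policies are stabilizing on $\Omega$. Restarts, uncertified jumps, and discontinuous or dynamic controllers are not covered.
\end{remark}

Near the origin, regular policies can always be deformed into each other.

\begin{lemma}\label{lem:local}
Let $\mu$ and $\nu$ be regular, and let $\varepsilon>0$. There is a path of regular policies with $\pi_0=\mu$ and with $\pi_1=\nu$ near $0$ such that, for all $s$,
\[
\pi_s(x)=\mu(x)\ \text{ if }|x|\ge\varepsilon,\qquad R_A(\pi_s)=R_A(\mu),\qquad |V^{\pi_s}-V^\mu|\le\varepsilon .
\]
\end{lemma}

\begin{proof}
Let $A=Df(0)$ and $B=g(0)$. The stabilizing gains are the matrices $YX^{-1}$ with $X>0$ and $AX+XA^T+BY+Y^TB^T<0$. These conditions are convex in $(X,Y)$. Hence there are smooth families $K(\theta)$ and $P(\theta)>0$, $\theta\in[0,1]$, with $K(0)=D\mu(0)$, $K(1)=D\nu(0)$, and $P(A+BK)+(A+BK)^TP\le-I$. Define
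\[
\kappa(\theta,x)=K(\theta)x+(1-\theta)\big(\mu(x)-K(0)x\big)+\theta\big(\nu(x)-K(1)x\big).
\]
For any $\beta,\rho>0$, a slowly varying function of $\log|x|$ gives a cutoff $\vartheta$ with $\vartheta=1$ near $0$, $\vartheta=0$ for $|x|\ge\rho$, and $|x||\nabla\vartheta|\le\beta$. Put
\[
\pi_s(x)=\kappa(s\vartheta(x),x),\qquad L_s(x)=x^TP(s\vartheta(x))x .
\]
Each $\pi_s$ is regular, $\pi_0=\mu$, and $\pi_1=\nu$ near $0$. For $|x|\le1$,
\[
\nabla L_s^TF_{\pi_s}\le(-1+C|x|+C\beta)|x|^2,
\]
where $C$ does not depend on $s$, $\beta$, or $\rho$. Fix $\beta=1/(4C)$. The right side is then at most $-|x|^2/2$ on a ball independent of $s$ and $\rho$. So, for small $\rho$, all trajectories from $\{|x|\le\rho\}$ tend to $0$ with cost $O(\rho^2)$, uniformly in $s$. The trajectories of $\pi_s$ and $\mu$ coincide until they reach that ball. It remains to take $\rho$ small.
\end{proof}

\section{The equilibrium index: an obstruction to safe learning}

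When a feedback is deformed, closed-loop equilibria may appear and move. We count, with signs, how often they cross a fixed hypersurface.

\subsection{Definition and conservation of the index}

\begin{definition}[\textbf{Screen and index}]
A \emph{screen} is a compact oriented hypersurface $S\subset\R^n\setminus\{0\}$ with piecewise smooth boundary such that, for some $d>0$,
\begin{equation}\label{eq:screen}
|f(x)+g(x)u|\ge d\qquad\text{for all }x\in\partial S,\ u\in\R^m .
\end{equation}
For continuous maps $\mu,\nu:S\to\R^m$ such that $F_\mu$ and $F_\nu$ have no zero on $S$, the \emph{index} $\ind_S(\mu,\nu)$ is the degree of
\[
S\times[0,1]\ni(x,s)\mapsto(1-s)F_\mu(x)+sF_\nu(x).
\]
\end{definition}

Call a homotopy $G:S\times[0,1]\to\R^n$ \emph{tame} if, for all $x\in\partial S$ and all $s$, the distance from $G(x,s)$ to the affine space $f(x)+g(x)\R^m$ is less than $d$.

\begin{lemma}\label{lem:index}
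Whenever the indices are defined:
\begin{enumerate}\itemsep0pt
\item every tame homotopy from $F_\mu$ to $F_\nu$ has degree $\ind_S(\mu,\nu)$;
\item $\ind_S(\mu,\nu)+\ind_S(\nu,\pi)=\ind_S(\mu,\pi)$;
\item if $S\subseteq\Omega$ and $\mu\sim_\Omega\nu$, then $\ind_S(\mu,\nu)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $x\in\partial S$, the vectors at distance less than $d$ from $f(x)+g(x)\R^m$ form a convex set, which excludes $0$ by \eqref{eq:screen}. So convex combinations of two tame homotopies from $F_\mu$ to $F_\nu$ have no zero on the boundary of $S\times[0,1]$. This proves the first statement. The second follows by concatenating two segments. A safe path gives the tame homotopy $F_{\pi_s}$. It has no zero, since a nonzero equilibrium is not attracted to the origin. This proves the third statement.
\end{proof}

\subsection{The index and the value function}

Lemma \ref{lem:index} can prevent the policies from converging uniformly to $\mu^*$. It does not by itself prevent the costs from converging, because the policies could differ from $\mu^*$ only in thinner and thinner layers. The next theorem excludes this possibility. It needs no bound on the policies or their derivatives, and it does not use Assumption \ref{as:hjb}.

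\begin{theorem}\label{thm:rigid}
Let $S$ be a screen, let $U\subset\R^n\setminus\{0\}$ be a compact neighborhood of $S$, and let $W:U\to\R$ be continuous. There is $\delta>0$ with the following property. If $\mu$ and $\nu$ are admissible on $U$ and
\[
|V^\mu-W|\le\delta,\qquad|V^\nu-W|\le\delta\qquad\text{on }U,
\]
then $\ind_S(\mu,\nu)=0$.
\end{theorem}

\begin{proof}
Let $q=\min_UQ>0$, and let $\lambda>0$ be the least eigenvalue of $R$. Let $M$ bound $|f|$, $|g|$, and the Lipschitz constants of $f$ and $g$ on $U$. Choose positive constants in the following order:
\begin{enumerate}\itemsep0pt
\item $\eta$ such that $4M^2\eta<d$;
\item $\rho$ such that $x\in S$ and $|y-x|\le\rho$ imply $y\in U$ and $|W(y)-W(x)|\le\lambda\eta/2$;
\item $\tau\le\eta$ such that $M(\tau+\sqrt{\eta\tau})<\rho$;
\item $\delta$ such that $4\delta<\min\{\lambda\eta/2,\ q\tau\}$.
\end{enumerate}

Let $x\in S$ and $a,b\ge0$, with $0<T:=a+b\le\tau$. Let $y(t)$ be the trajectory from $x$ that uses $\mu$ for time $a$ and then $\nu$ for time $b$, and let $u(t)$ be its input. The cost of each piece is the decrease of the corresponding value function. So, as long as $y$ stays within distance $\rho$ of $x$,
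\begin{equation}\label{eq:energy}
qt+\lambda\int_0^t|u|^2\le W(x)-W(y(t))+4\delta\le\lambda\eta .
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:short}
\int_0^t(1+|u|)\le t+\sqrt{\eta t},\qquad|y(t)-x|\le M(t+\sqrt{\eta t})<\rho .
\end{equation}
Hence $y$ never reaches distance $\rho$, and \eqref{eq:energy} and \eqref{eq:short} hold on all of $[0,T]$.

Define the mean velocity $G(x,a,b)=(y(T)-x)/T$ and the mean input $\bar u=T^{-1}\int_0^Tu$. By \eqref{eq:short},
\begin{align}
|G(x,a,b)-f(x)-g(x)\bar u|
&\le\frac MT\int_0^T|y(t)-x|\,(1+|u(t)|)\,dt\notag\\
&\le M^2(\sqrt T+\sqrt\eta)^2<d .\label{eq:tame}
\end{align}
Let $(a,b)$ run along the three sides of the triangle
\[
(0,0)\to(\tau,0)\to(0,\tau)\to(0,0).
\]
The map $G$ is continuous. Uniformly on $S$, it tends to $F_\mu$ at the beginning of the route and to $F_\nu$ at the end. By \eqref{eq:tame}, it defines a tame homotopy from $F_\mu$ to $F_\nu$.

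This homotopy has no zero. A zero on the first or third side would make $x$ a stationary or periodic point of $F_\mu$ or $F_\nu$, although $x$ is attracted to $0$. A zero on the second side would give $y(\tau)=x$, and then \eqref{eq:energy} would give $q\tau\le4\delta$. Lemma \ref{lem:index} now yields $\ind_S(\mu,\nu)=0$.
\end{proof}

\begin{theorem}\label{thm:gap}
Let $\mu_0$ be stabilizing on $\Omega$. Let $S$ be a screen with a compact neighborhood $U\subseteq\Omega\setminus\{0\}$, and suppose that $\ind_S(\mu_0,\mu^*)\ne0$. Then there is $\delta>0$, depending only on the problem \eqref{eq:sys}, $S$, and $U$, such that
\begin{equation}\label{eq:gap}
\sup_{x\in U}\big(V^\mu(x)-V^*(x)\big)>\delta\qquad\text{for every }\mu\sim_\Omega\mu_0 .
\end{equation}
Moreover, suppose that a sequence starting at $\mu_0$ is safe on $\Omega$, and that its value functions are continuous on $U$ and decrease to $\hat V$. Then $\hat V(x)\ge V^*(x)+\delta$ at some $x\in U$.
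\end{theorem}

\begin{proof}
Lemma \ref{lem:index} gives $\ind_S(\mu,\mu^*)=\ind_S(\mu_0,\mu^*)\ne0$. Take $\delta$ from Theorem \ref{thm:rigid} with $W=V^*$. If $\mu$ is not admissible on $U$, the supremum in \eqref{eq:gap} is infinite. Otherwise \eqref{eq:gap} follows from that theorem with $\nu=\mu^*$, because $V^\mu\ge V^*$. For the last statement, the sets $\{x\in U:V^{\mu_i}(x)\ge V^*(x)+\delta\}$ are nonempty, compact, and nested.
\end{proof}

The hypothesis is robust: since the index is a degree, it is unchanged by perturbations of $\mu_0$ that are uniformly small on $S$.

\subsection{Single-input systems}

Let $m=1$. The set of nonzero \emph{controlled equilibria} is
\[
E:=\{x\ne0:\ g(x)\ne0,\ f(x)\in\R g(x)\}.
\]
For $x\in E$, let $u_e(x)$ be the unique input with $f(x)+g(x)u_e(x)=0$. The \emph{signature} of a policy is
\[
\sigma_\mu(x):=\operatorname{sign}\big(\mu(x)-u_e(x)\big),\qquad x\in E .
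\]
It is nonzero on $E\cap R_A(\mu)$, and hence constant on each component of that set. By the intermediate value theorem,
\begin{equation}\label{eq:sign}
\mu\sim_\Omega\nu\quad\Longrightarrow\quad\sigma_\mu=\sigma_\nu\ \text{ on }E\cap\Omega .
\end{equation}
Call $e\in E$ \emph{nondegenerate} if $[A_e\ \ g(e)]$ has rank $n$, where $A_e=Df(e)+u_e(e)Dg(e)$. This holds, for instance, if the linearization at $e$ is stabilizable.

\begin{lemma}\label{lem:sign}
If $e\in E$ is nondegenerate and $\sigma_\mu(e)\sigma_\nu(e)=-1$, then every neighborhood of $e$ contains a screen $S$ with $\ind_S(\mu,\nu)=\pm1$.
\end{lemma}

\begin{proof}
Let $\Pi(x)$ be the orthogonal projection with kernel $\R g(x)$. Then
\[
\Pi(x)f(x)=\Pi(x)\big(f(x)+g(x)u_e(e)\big)=\Pi(e)A_e(x-e)+o(|x-e|).
\]
The matrix $\Pi(e)A_e$ has rank $n-1$, so it is injective on some hyperplane $L$. Let $S$ be a small closed ball in $e+L$ centered at $e$. On $S$, the map $\Pi f$ vanishes only at $e$. So $S$ is a screen, and $f+gu$ can vanish on $S$ only at $e$.

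By Lemma \ref{lem:index}, we may therefore replace $\mu$ and $\nu$ by the constants $\mu(e)$ and $\nu(e)$. The map defining the index is then smooth and has exactly one zero. Its derivative there is $(\xi,t)\mapsto A_e\xi+t(\nu(e)-\mu(e))g(e)$, which is invertible on $L\times\R$.
\end{proof}

Thus a single comparison suffices for Theorem \ref{thm:gap}: the values of $\mu_0$ and $\mu^*$ lie on opposite sides of $u_e$ at one nondegenerate point in the interior of $\Omega$.

\begin{remark}\label{rem:heron}
On $E$, PI can be solved explicitly. Fix $x\in E$, and put $z_i=\mu_i(x)-u_e(x)$ and $a=(u_e(x)^2+Q(x)/R)^{1/2}$. Policy evaluation at $x$ reads $z_i\,g^T\nabla V^{\mu_i}=-Q-R\mu_i^2$, so \eqref{eq:PI} becomes
\begin{equation}\label{eq:heron}
z_{i+1}=\frac12\Big(z_i+\frac{a^2}{z_i}\Big).
\end{equation}
This is Newton's iteration for $z^2=a^2$. It converges to the root with the sign of $z_0$, and only one of the two roots belongs to $\mu^*$. Since $|z_{i+1}|\ge a$, adding an error smaller than $a$ to an improvement step cannot correct the sign.
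\end{remark}

\section{Avoiding the obstruction: smaller regions and controller memory}

\subsection{Complete classification in the plane}

For planar systems, \eqref{eq:sign} has a converse. The third statement below also solves, in this setting, the problem of uniting a local controller $\nu$ with a global controller $\mu$ by a smooth static feedback.

\begin{theorem}\label{thm:plane}
Let $n=2$ and $m=1$. Let $\mu$ and $\nu$ be regular, and let $\bar\Omega\subseteq R_A(\mu)$ be a Lyapunov region of $\nu$. The following are equivalent.
\begin{enumerate}\itemsep0pt
\item $\mu\sim_{\bar\Omega}\nu$.
\item $\sigma_\mu=\sigma_\nu$ on $E\cap\bar\Omega$.
\item For every neighborhood of $\bar\Omega$, there is a path of regular policies, all equal to $\mu$ outside that neighborhood, with $\pi_0=\mu$, $\pi_1=\nu$ on $\bar\Omega$, and $R_A(\pi_s)=R_A(\mu)$ for all $s$.
\end{enumerate}
Moreover, if $\mu$ and $\nu$ are globally stabilizing, then $\mu\sim_{\R^2}\nu$ if and only if $\sigma_\mu=\sigma_\nu$ on $E$.
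\end{theorem}

\begin{proof}
Statement 1 implies statement 2 by \eqref{eq:sign}. Statement 3 implies statement 1, because every policy on the segment from $\pi_1$ to $\nu$ equals $\nu$ on $\bar\Omega$. Assume statement 2. Interpolating between $\mu$ and $\nu$ then creates no equilibrium in $\bar\Omega$, and the task is to interpolate without creating a periodic orbit.

\smallskip\noindent\emph{Step 1: reduction to periodic orbits.}
By Lemma \ref{lem:local} and \eqref{eq:sign}, we may assume that $\mu=\nu$ near $0$. Statement 2 says that $0\notin[F_\mu(x),F_\nu(x)]$ for $x\in\bar\Omega\setminus\{0\}$. By continuity, this remains true on $O\setminus\{0\}$ for a bounded open set $O\supset\bar\Omega$ whose closure lies in $R_A(\mu)$ and in the given neighborhood.

Restrict the Lyapunov function of $\bar\Omega$ to a small neighborhood and raise the level slightly. This gives a Lyapunov region $D_1\subset O$ of $\nu$ with $\bar\Omega$ in its interior. Let $D_0$ be a Lyapunov region of $\mu$ with the closure of $O$ in its interior. The flow carries $D_0$, within itself, into a small ball. So $D_0$ is contractible, and it contains $\In\gamma$ for every Jordan curve $\gamma\subset D_0$.

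Take a cutoff $\chi_0$ that equals $1$ on $D_1$ and is supported in $O$. For any cutoff $\theta$ on $\R^2$, let
\[
X_\theta:=F_\mu+\theta\chi_0(F_\nu-F_\mu)=(1-\theta)X_0+\theta X_1 .
\]
This is the closed-loop field of the regular policy $\mu+\theta\chi_0(\nu-\mu)$. It has no zero in $R_A(\mu)\setminus\{0\}$, and it leaves $D_0$ invariant. If it has no periodic orbit in $D_0$, then by the Poincar\'e--Bendixson theorem all of $D_0$ is attracted to $0$. In that case its region of attraction is $R_A(\mu)$, because $X_\theta=F_\mu$ outside $D_0$.

Call a periodic orbit in $D_0$ of any $X_\theta$ a \emph{loop}. All the fields agree near $0$, so there is an open ball $B_0$ about $0$ that no loop meets. Every loop encloses $0$, and hence $B_0$. Let $C_+$ and $C_-$ be the closures of the unions of all counterclockwise and of all clockwise loops, respectively.

\smallskip\noindent\emph{Step 2: $C_+$ and $C_-$ are disjoint.}
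On $R_A(\mu)\setminus\{0\}$, define the smooth field
\[
N=\big(X_0/|X_0|+X_1/|X_1|\big)^\perp .
\]
Since $X_0$ and $X_1$ never point in opposite directions, $\det(X_\theta,N)>0$ for all $\theta$. Thus $N$ has no zero. It points strictly inward along any counterclockwise loop $\alpha$ and strictly outward along any clockwise loop $\beta$.

We claim that a periodic orbit of $N$ separates $\alpha$ from $\beta$. The compact sets $\overline{\In\alpha}\setminus\In\beta$ and $\overline{\In\beta}\setminus\In\alpha$ avoid $0$ and are not both empty. The first is forward invariant for $N$, and the second for $-N$. Suppose that the first is nonempty; the other case is symmetric. By the Poincar\'e--Bendixson theorem, it contains a periodic orbit $\gamma$ of $N$. This orbit meets neither $\alpha$ nor $\beta$, since $N$ crosses each of them in one direction only. It encloses $0$, since $N$ is defined and nonzero elsewhere in $D_0$. Now $\gamma\subset\In\alpha$, so $\alpha$ is outside $\gamma$. The connected set $\overline{\In\beta}$ contains $0$ and misses $\gamma$, so $\beta$ is inside $\gamma$. This proves the claim.

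Suppose that $p\in C_+\cap C_-$. Take flow-box coordinates on a rectangle centered at $p$, in which the orbits of $N$ are the horizontal segments. If the rectangle is small, the vertical component of $X_\theta$ is bounded away from zero and its horizontal component is bounded, uniformly in $\theta$. So there is a small square about $p$ such that a loop meeting the square crosses every horizontal segment of the rectangle that meets the square. Choose loops $\alpha$ and $\beta$ of opposite orientations that meet the square. The separating orbit $\gamma$ also meets the square, and so contains one of these segments. Then $\alpha$ meets $\gamma$, a contradiction.

\smallskip\noindent\emph{Step 3: a necessary condition for a loop.}
By Step 2, there is a smooth $\omega:\R^2\to[-1,1]$ with $\omega=\pm1$ on $C_\pm$. Put $\psi=\omega\det(X_0,X_1)$. Along a loop of $X_\theta$, the vector $\omega X_\theta^\perp$ is an inward normal, and
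\begin{equation}\label{eq:normal}
X_j^T(\omega X_\theta^\perp)=(j-\theta)\psi,\qquad j=0,1 .
\end{equation}
We claim that there is $\varepsilon>0$ such that, for $j=0,1$ and every $\theta$,
\begin{equation}\label{eq:test}
\text{a loop $\alpha$ of $X_\theta$ that meets $D_j$ satisfies }\ \max_{\alpha\cap D_j}\,(j-\theta)\psi>\varepsilon .
\end{equation}
Let $V_j$ be the Lyapunov function of $D_j$. Then $\nabla V_j^TX_j<0$ on the compact set $D_j\setminus B_0$. So there is $\eta>0$, independent of $\theta$, such that the fields $Y_j=X_j-\eta\omega X_\theta^\perp$ satisfy
\[
\nabla V_j^TY_j\le-\eta\qquad\text{on }D_j\setminus B_0,\quad j=0,1 .
\]
Choose $\varepsilon>0$ with $\varepsilon<\eta|X_\theta|^2$ on $D_0\setminus B_0$ for all $\theta$. If \eqref{eq:test} failed, then by \eqref{eq:normal} the field $Y_j$ would point strictly outward along $\alpha\cap D_j$. The nonempty compact set $D_j\setminus\In\alpha$ would then be forward invariant for $Y_j$. This is impossible, since $V_j$ decreases there at rate at least $\eta$.

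\smallskip\noindent\emph{Step 4: the path.}
Take a cutoff $\theta_0$ that equals $1$ where $\psi\ge\varepsilon$ and $0$ where $\psi\le-\varepsilon$. First let $\theta=s\theta_0$, $0\le s\le1$. Then $-\theta\psi\le\varepsilon$ everywhere. By \eqref{eq:test} with $j=0$, these fields have no loop.

Next take a cutoff $\chi_1$ that equals $1$ on $\bar\Omega$ and is supported in $D_1$, and let $\theta=\theta_0+s\chi_1(1-\theta_0)$, $0\le s\le1$. Then $(1-\theta)\psi\le\varepsilon$ everywhere. By \eqref{eq:test} with $j=1$, no loop of $X_\theta$ meets $D_1$. A loop that avoids $D_1$ would be a loop of $X_{\theta_0}$, and there is none. At $s=1$, the policy equals $\nu$ on $\bar\Omega$. With Step 1, this proves statement 3.

\smallskip\noindent\emph{Step 5: the global statement.}
Necessity is \eqref{eq:sign}. For sufficiency, take Lyapunov regions $\bar\Omega_1\subset\bar\Omega_2\subset\cdots$ of $\nu$ whose interiors cover $\R^2$, and apply the construction to them in turn. Each stage preserves global stabilization, and hence the signature. From the second stage on, Lemma \ref{lem:local} is not needed, so every policy is a pointwise convex combination of $\nu$ and the result of the previous stage. Thus all the policies of stage $k+1$ equal $\nu$ on $\bar\Omega_k$. Running stage $k$ on $[1-2^{1-k},1-2^{-k}]$ and putting $\pi_1=\nu$ gives a safe path on $\R^2$.
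\end{proof}

The next proposition gives a simple condition under which there are many classes.

\begin{proposition}\label{prop:ovals}
Let $n=2$ and $m=1$. Let $E_1,\dots,E_k$ be distinct compact components of $E$ consisting of nondegenerate points, and suppose that some full nonzero orbit of $F_{\mu^*}$ misses all of them. Then each of the $2^k$ sign patterns on $E_1,\dots,E_k$ is realized by a regular, globally stabilizing policy. For every pattern other than that of $\mu^*$, such a policy has the gap \eqref{eq:gap} with $\Omega=\R^2$, for suitable $U$ and $\delta$.
\end{proposition}

\begin{proof}
The given orbit runs from infinity to $0$, since $V^*$ is a radially unbounded strict Lyapunov function. Near a nondegenerate point, $E$ is a smooth curve. So there are cutoffs $\chi_j$, equal to $1$ on $E_j$, whose supports are compact, disjoint, and avoid the orbit, the origin, the zeros of $g$, and $E\setminus E_j$. For $\Lambda\subseteq\{1,\dots,k\}$, put
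\[
\mu=\mu^*-2\sum_{j\in\Lambda}\chi_j\big(\mu^*+g^Tf/|g|^2\big).
\]
Since $u_e=-g^Tf/|g|^2$, this reverses the sign exactly on the $E_j$ with $j\in\Lambda$ and creates no equilibrium. Large sublevel sets of $V^*$ remain invariant. A periodic orbit would enclose $0$ and so cross the given orbit, which is also an orbit of $F_\mu$. Hence $\mu$ is globally stabilizing by the Poincar\'e--Bendixson theorem. The last statement follows from Lemma \ref{lem:sign} and Theorem \ref{thm:gap}.
\end{proof}

\subsection{Determination of the critical level}

We can now say how far the region has to shrink. Let $\bar\Omega^*_c:=\{V^*\le c\}$ for $c>0$.

\begin{corollary}\label{cor:level}
Let $n=2$ and $m=1$, and let $\mu_0$ be regular and globally stabilizing. With $\inf\emptyset=\infty$, put
\[
c^\dagger:=\inf\{V^*(x):\ x\in E,\ \sigma_{\mu_0}(x)\ne\sigma_{\mu^*}(x)\}.
\]
Then $c^\dagger>0$, and $\mu_0\sim_{\bar\Omega_c^*}\mu^*$ if and only if $c<c^\dagger$. If $c>c^\dagger$ and the infimum is attained at a nondegenerate point, then the gap \eqref{eq:gap} holds with $\Omega=\bar\Omega_c^*$, for suitable $U$ and $\delta$.
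\end{corollary}

\begin{proof}
The signatures differ exactly on the set $\{x\ne0:0\in[F_{\mu_0}(x),F_{\mu^*}(x)]\}$. By Lemma \ref{lem:local} and \eqref{eq:sign}, this set stays away from $0$, so it is closed. Hence $c^\dagger>0$, and the infimum is attained when it is finite. The equivalence now follows from Theorem \ref{thm:plane}. The gap follows from Lemma \ref{lem:sign} and Theorem \ref{thm:gap}.
\end{proof}

\subsection{One state of memory}

Instead of giving up part of the region, one can enlarge the controller. Let $n$ and $m$ be arbitrary again, and consider
\begin{equation}\label{eq:ext}
\dot x=f(x)+g(x)u,\qquad\dot w=v,\qquad w,v\in\R .
\end{equation}
The cost is still $J$, with no charge for $w$ or $v$. A static policy $\mu$ is identified with the policy $(u,v)=(\mu(x),-w)$. As in \cite{PP}, the additional freedom is used to switch between two controllers.

\begin{theorem}\label{thm:memory}
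Let $\mu_0$ be regular and globally stabilizing, and let $\varepsilon>0$. There is a path $\pi_s$ of regular, globally stabilizing policies for \eqref{eq:ext} from $\mu_0$ to $\mu^*$ such that
\[
V^{\pi_{s'}}\le V^{\pi_s}+\varepsilon\quad\text{on }\R^{n+1}\qquad\text{whenever }s\le s' .
\]
\end{theorem}

\begin{proof}
First apply Lemma \ref{lem:local} with $\varepsilon/4$. This deforms $\mu_0$ into a globally stabilizing regular policy $\mu$ that equals $\mu^*$ on $\bar\Omega^*_{2c}$ for some $c>0$. Any two value functions on this part of the path differ by at most $\varepsilon/2$. Take a cutoff $\zeta(x)$ that equals $0$ on $\bar\Omega_c^*$ and $1$ outside $\bar\Omega_{2c}^*$, and put
\[
k=1+|F_\mu|^2+|F_{\mu^*}|^2+|\mu-\mu^*|_R^2,\qquad v_1(x,w)=\zeta(x)k(x)-(1-\zeta(x))w .
\]
All the policies below equal $(\mu^*(x),-w)$ on $\bar\Omega_c^*\times\R$, so they are regular. In each case $w$ solves a linear equation driven by $x$. Hence global stabilization follows once $x(t)\to0$.

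Keep $u=\mu(x)$ and deform $v$ linearly from $-w$ to $v_1$. Neither $x(t)$ nor the cost changes. Next take a cutoff $\chi$ on $\R$ that equals $0$ on $(-\infty,0]$ and $1$ on $[\varepsilon/2,\infty)$, and use
\[
u=\mu(x)+\chi(w-a)\big(\mu^*(x)-\mu(x)\big),\qquad v=v_1(x,w),
\]
with $a$ decreasing from $+\infty$ to $-\infty$. On each compact set this equals $(\mu,v_1)$ for large $a$ and $(\mu^*,v_1)$ for large $-a$. So it is a path between these two policies.

The set $\bar\Omega_{2c}^*\times\R$ is invariant, and $u=\mu^*$ there. Outside it,
\[
\dot w=k\ge\max\{1,\ |\dot x|,\ |u-\mu^*(x)|_R^2\}.
\]
Until it enters that set, a trajectory therefore has at most three phases. It follows $\mu$ while $w<a$. It then crosses the strip $a\le w\le a+\varepsilon/2$, where the elapsed time, the displacement of $x$, and the integral of $|u-\mu^*|_R^2$ are each at most $\varepsilon/2$. Afterwards it follows $\mu^*$. Hence $x(t)\to0$.

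By \eqref{eq:regret}, the excess cost $J-V^*$ is the integral of $|\mu-\mu^*|_R^2$ over the first phase, plus a term in $[0,\varepsilon/2]$. For a fixed initial state, the first phase can only become shorter as $a$ decreases. So the cost never rises by more than $\varepsilon/2$ on this part of the path. Finally, keep $u=\mu^*(x)$ and deform $v_1$ back to $-w$.
\end{proof}

\begin{remark}
The paths in this section are built from the target policy. They show when safe learning is topologically possible, but they are not algorithms. In particular, we do not claim that PI converges when the signatures agree.
\end{remark}

\section{Examples}

\subsection{A quadratic system with a linear optimal policy}

Consider
\begin{equation}\label{eq:ex}
\begin{cases}
\dot x_1=-x_1+(x_1-x_2)x_2,\\
\dot x_2=-(x_1-x_2)x_1+u,
\end{cases}
\qquad r(x,u)=2x_1^2+x_2^2+u^2 .
\end{equation}
Since $x^Tf(x)=-x_1^2$, Assumptions \ref{as:data} and \ref{as:hjb} hold with
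\[
V^*(x)=x_1^2+x_2^2,\qquad\mu^*(x)=-x_2 .
\]
Take the initial policy
\begin{equation}\label{eq:mu0}
\mu_0(x)=-x_2+x_1^2+x_1x_2-x_2^2,
\end{equation}
whose linear part is already optimal. With $z=x_1-x_2$, its closed loop is $\dot x_1=-x_1+zx_2$, $\dot z=-z-x_1x_2$. The quadratic form $L=x_1^2+z^2$ satisfies $\dot L=-2L$. So $\mu_0$ is regular and globally exponentially stabilizing.

The first component of the drift is $f_1=x_1(x_2-1)-x_2^2$. It is positive on the open set
\[
\mathcal I:=\{x_1>4,\ y_-(x_1)<x_2<y_+(x_1)\},\qquad y_\pm(x_1):=\tfrac12\Big(x_1\pm\sqrt{x_1^2-4x_1}\Big).
\]
The boundary of $\mathcal I$ is the connected curve $\Gamma=\{(y^2/(y-1),y):y>1\}\subset E$. All its points are nondegenerate, because $\partial_1f_1=x_2-1\ne0$ there. At the point $(4,2)\in\Gamma$,
\[
u_e=8,\qquad\mu_0=18,\qquad\mu^*=-2 .
\]
So Theorem \ref{thm:gap} applies to every $\Omega$ with $(4,2)$ in its interior. For globally stabilizing policies, the gap can be made explicit.

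\begin{theorem}\label{thm:example}
For the problem \eqref{eq:ex}, every globally stabilizing policy $\mu$ with $\mu(4,2)>8$ satisfies
\begin{equation}\label{eq:exgap}
V^\mu(x)-V^*(x)\ \ge\ \Phi(x):=2x_1\big[(x_1-x_2)^2-y_-(x_1)^2\big]>0\qquad\text{on }\mathcal I .
\end{equation}
In particular, $V^\mu(a,2)-V^*(a,2)\ge2a^2(a-4)$ for all $a>4$. These bounds hold for every policy that can be reached from \eqref{eq:mu0} safely on $\R^2$. They also hold for the limit $\hat V$ of PI started at any regular, globally stabilizing policy whose value at $(4,2)$ exceeds $8$.
\end{theorem}

\begin{proof}
The signature of $\mu$ is $+1$ on all of $\Gamma$. That is, $\dot x_1=0$ and $\dot x_2>0$ on $\Gamma$. The trajectory from $x\in\mathcal I$ tends to $0$, so it first leaves $\mathcal I$ at some time $T$ and some point $p\in\Gamma$. Since $\dot x_1>0$ in $\mathcal I$, we have $p_1>x_1$. At time $T$, the derivative of $f_1$ along the trajectory is nonpositive, and it equals $(p_1-2p_2)\dot x_2$. Hence $p_2\ge p_1/2$, which means that $p_2=y_+(p_1)$. As $y_+$ is increasing, $p_2>x_2>0$, and so $V^*(p)\ge V^*(x)$.

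Since $y_-+y_+=x_1$, we can write
\[
\Phi(x)=\int_{x_2}^{y_+(x_1)}4x_1(x_1-y)\,dy .
\]
This shows that $\Phi(p)=0$, and that $\Phi>0$ and $\partial_1\Phi>0$ in $\mathcal I$. With $b=x_1(x_1-x_2)$, we have $\partial_2\Phi=-4b$ and $u=\dot x_2+b$. Therefore, for $t<T$,
\[
-\dot\Phi\le4b\dot x_2\le(\dot x_2+b)^2=u^2 .
\]
Integration gives $V^\mu(x)\ge\Phi(x)+V^\mu(p)\ge\Phi(x)+V^*(x)$. The bound at $(a,2)$ follows from $0<y_-\le2$. The last two statements follow from \eqref{eq:sign} and Lemma \ref{lem:PI}.
\end{proof}

For instance, $V^*(10,2)=104$, whereas $\hat V(10,2)\ge1304$. The ratio $\hat V(a,2)/V^*(a,2)$ tends to infinity with $a$. The condition $\mu(4,2)>8$ is open among the regular, globally stabilizing policies. For the initial policy \eqref{eq:mu0}, the recursion \eqref{eq:heron} at $(4,2)$ starts at its fixed point $10$. Thus $\mu_i(4,2)=18$ for all $i$, while $\mu^*(4,2)=-2$.

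The rest of $E$ consists of two arcs that end at the origin, and on them the signatures of $\mu_0$ and $\mu^*$ agree. So Corollary \ref{cor:level} gives
\[
c^\dagger=\min_{y>1}\Big(y^2+\frac{y^4}{(y-1)^2}\Big)\approx19.63 .
\]
A closed disc about the origin can be kept in the region of attraction on the way from $\mu_0$ to $\mu^*$ exactly when its radius is less than $\sqrt{c^\dagger}\approx4.43$. This is so although both policies stabilize the whole plane.

\begin{remark}
On their nested regions $\Omega_i$, the iterates of invariantly admissible PI \cite{LPC} are restrictions of the global iterates. Started at \eqref{eq:mu0}, that scheme can therefore be optimal on its limit region $\bigcap_i\Omega_i$ only if this region misses $\mathcal I$ entirely, however large $\Omega_0$ is.
\end{remark}

\subsection{Arbitrary numbers of states and inputs}

\begin{proposition}\label{prop:allnm}
For all $n>m\ge1$, there is a polynomial system with constant $g$ of rank $m$, quadratic cost, and $V^*(x)=|x|^2$ that has a polynomial, globally exponentially stabilizing policy $\mu_0$ and a screen $S$ with $\ind_S(\mu_0,\mu^*)=\pm1$.
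\end{proposition}

\begin{proof}
Write $x=(\xi,y,p)\in\R\times\R^m\times\R^{n-m-1}$ and $h=\xi^2-|y|^2$. Take
\[
\dot\xi=-\xi+\xi h|y|^2,\qquad\dot y=-\xi^2hy+u,\qquad\dot p=-p,
\]
and $r=2\xi^2+|y|^2+2|p|^2+|u|^2$. Then $V^*=|x|^2$ solves the HJB equation, and $\mu^*=-y$. Let $e_1\in\R^m$ be the first unit vector, and let $z=y-\xi e_1$, so that $h=-z^T(y+\xi e_1)$. Let $\mu_0$ be the polynomial policy for which
\[
\dot z=-z+\xi^2|y|^2(y+\xi e_1).
\]
Then $L=\xi^2+|z|^2+|p|^2$ satisfies $\dot L=-2L$.

Let $S=\{\xi=2,\ |y|\le1,\ |p|\le1\}$. On $S$ we have $\dot\xi=\alpha(|y|)$, where $\alpha(t)=2(4t^2-t^4-1)$. The only zero of $\alpha$ in $[0,1]$ is the simple zero $t_0=(2-\sqrt3)^{1/2}$. So $f+gu$ can vanish on $S$ only where $|y|=t_0$ and $p=0$, and $S$ is a screen.

At those points, the decrease of $L$ gives $(y-2e_1)^T\dot y<0$ under $\mu_0$. The decrease of $V^*$ gives $y^T\dot y<0$ under $\mu^*$. The inputs that produce $\dot y=2e_1-y$ and $\dot y=-y$ satisfy the same respective inequalities. So the segments to these inputs create no zeros on $S$, and by Lemma \ref{lem:index} we may use them to compute the index. It is then the degree of
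\[
(y,p,s)\mapsto\big(\alpha(|y|),\ 2(1-s)e_1-y,\ -p\big).
\]
This map has the single zero $y=t_0e_1$, $p=0$, $s=1-t_0/2$. It is nondegenerate because $\alpha'(t_0)\ne0$.
\end{proof}

\section{Conclusions}

Safety and optimality, the two properties expected of PI, can be incompatible for nonlinear systems, even when the optimal value function is quadratic. Safe learning with locally Lipschitz static feedbacks conserves an index, and a nonzero index relative to the optimal policy forces a gap in the cost. A reduction of the region, introduced in \cite{LPC} to secure admissibility, is thus sometimes necessary for every such method to approach the optimal cost uniformly on the region it keeps. For regular policies of planar single-input systems, the signature is the only obstruction and determines the required reduction exactly. For regular, globally stabilizing policies in any dimension, one controller state makes a reduction topologically unnecessary. A complete classification of static stabilizing feedbacks in dimension three and higher is left open.

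\end{document}
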